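\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lg}{\mathcal L_{\mathrm g}}
\newcommand{\Linf}{\mathcal L_L^{(\infty)}}
\newcommand{\cE}{\mathcal E}
\newcommand{\bt}{\bar\theta}
\newcommand{\qp}{q^{\parallel}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{Randomly Initialized Looped Transformers with Layer Normalization Learn, and Then Provably Leave, the Power Method}
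\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A looped linear transformer with layer normalization (LN), trained to predict principal components, is known to converge to the power method when seven of its eight weight blocks start at exactly zero. We ask what the same model learns from a random initialization. We study population gradient flow on all weights, started from Gaussian noise of size $\delta$ or from the structured initialization plus such noise. For every depth $L\ge2$, under one scalar nondegeneracy condition on the data, we prove that with probability tending to one as $\delta\to0$ the model approaches the power method and then leaves it permanently. The cause is LN itself: an unused weight block grows superexponentially in time and makes LN reweight the data tokens. This lowers the loss below that of the power method by an amount independent of $\delta$. The departure has a sharp threshold at a time of order $(\log(1/\delta))^{2/(2L-1)}$, whose constant we determine. With layerwise supervision the outcome is the opposite. From the same random initializations, a layer converges to finite weights that perform one power iteration exactly, by learning to cancel its own residual connection.
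\end{abstract}

\section{Introduction}
Many results show that a trained transformer executes a classical algorithm \citep{zfb,gatmiry,huang}. They usually restrict the weights, or initialize them, so that training stays within a structured family. Such a result identifies the algorithm learned inside the family. Whether nearby trajectories learn the same algorithm is a separate question.

The question is especially relevant to the work of \citet{wzc}. They train a looped linear transformer with LN to predict the leading principal component of its input, and prove that it converges to the power method. The loss does not mention that method, so they interpret the result as an algorithmic implicit bias. Their trajectory lies in a two-dimensional plane of an $8d^2$-dimensional parameter space, and it runs to infinity. Along it, every layer multiplies the lower half of \emph{every} token by a diverging factor. The data tokens are unaffected only because their lower halves are exactly zero. We therefore ask:
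\begin{center}
\emph{Is the power method still learned when the zero blocks are not exactly zero?}
\end{center}

\noindent\textbf{Contributions.} We answer this question for both objectives with LN in \citet{wzc}, keeping their architecture and training all weights.
\begin{itemize}[leftmargin=*]
\item Under end-to-end training, the power method is a transient (Theorem~\ref{thm:e2e}). It emerges even from a small unstructured initialization. At a time that we determine up to a factor $1+o(1)$, it gives way to a more accurate iteration that reweights the data, and the model never returns to it.
\item Under layerwise guidance, random initialization leads to an exact power iteration at finite weights (Theorem~\ref{thm:guided}). With a suitable initialization scale, loss $\varepsilon$ is reached in time $O(\log^3(1/\varepsilon))$. The known guarantee for the structured initialization is $O(\varepsilon^{-3/2})$.
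\item We describe the loss near the power method, which lies at infinity in parameter space. After rescaling, the loss converges to an explicit function of one $d\times d$ matrix. Its Hessian has trace zero, so it is indefinite unless it vanishes (Lemmas~\ref{lem:blowup} and~\ref{lem:hessF}).
\end{itemize}

\noindent\textbf{Notation.} The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices and tuples of matrices. The operator norm is $\|\cdot\|_{\rm op}$. We write $\sym A=(A+A^\top)/2$, and $P_a=I-aa^\top$ for a unit vector $a$. Positive constants $c,C$ depend only on $d,n,L$ and the data distribution, and may change between lines. In statements about $\delta\to0$, the symbols $O,o,\asymp$ may depend on every fixed quantity. We write $f\sim g$ if $f/g\to1$.

\section{Related Works}
\textbf{Transformers and spectral methods.} \citet{giannou} and \citet{cheng} construct weights that perform power and subspace iteration. \citet{msb} prove that a rank-one attention layer, trained from a generic initialization, aligns its parameter vector with a principal direction of the data distribution. There the direction is stored in the weights, whereas here it must be computed anew from each input. The closest work is \citet{wzc}. We take from it the model, both losses, the use of rotational symmetry, and the dynamics on the invariant plane (Proposition~\ref{prop:wzc}). Our results concern the directions transverse to that plane and do not contradict its theorems.

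\noindent\textbf{Optimization of transformers.} \citet{zfb} analyze one linear attention layer from a structured initialization. Guarantees for looped or multi-step models include \citet{gatmiry,huang,yang}; see \citet{survey} for a survey. These analyses use restricted parameterizations or structured initial weights. We know of no earlier analysis of a looped transformer with LN in which all weights start at random.

\noindent\textbf{Small initialization and saddle points.} The idea that a small initialization follows the most unstable orbit out of the origin appears in \citet{lll} and \citet{jacot}, and Lemma~\ref{lem:launch} is an instance of it. Gradient methods generically avoid strict saddles \citep{lee}, but that theorem does not apply to a limit at infinity along which the Hessian is unbounded. We use classical invariant-cone arguments \citep[Chapter~X]{hartman} after rescaling space and time. We also use the finite-length argument of \citet{loj}. The versions we need are proved below.

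\section{Preliminaries}
\subsection{Principal Component Prediction}
Let $X=[x_1,\dots,x_n]\in\RR^{d\times n}$ and $S=XX^\top$. Let $\Pi$ be the orthogonal projector onto the top eigenspace of $S$, and let $\Pi^\perp=I-\Pi$. The query $a$ is uniform on the unit sphere of $\RR^d$ and independent of $X$. After $L$ steps, the power method returns $y_L^\star=S^La/\|S^La\|$.

\begin{assumption}\label{ass}
We have $d\ge4$, and the distribution of $X$ satisfies:
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\|x_j\|=1$ for all $j$.
\item $OX$ has the same law as $X$ for every orthogonal $O$.
\item Almost surely, $S$ is not a multiple of $I$ and $S\succeq\underline\lambda I$, for a constant $\underline\lambda>0$.
\end{enumerate}
\end{assumption}
These are the conditions of \citet{wzc}, except that they allow $d=3$ and need only a moment bound on the inverse of the smallest eigenvalue.

\subsection{Transformer Architecture}
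The parameters are $\theta=(V,W)$, two $2d\times2d$ matrices with $d\times d$ blocks $V_{ij},W_{ij}$. The input and the layer are
\[
E=\begin{pmatrix}X&0\\0&a\end{pmatrix},\qquad \mathrm{TF}(E;\theta)=\mathrm{LN}\big(E+VEE^\top WE\big),
\]
where LN divides each column by its norm. The first $n$ columns are the data tokens and the last is the query token. The prediction $y_L(\theta)$ is the lower half of the query token after $L$ applications of the layer. The end-to-end loss and the layerwise guided loss are
\[
\cL_L(\theta)=\EE\|\Pi^\perp y_L(\theta)\|^2,\qquad \Lg(\theta)=\EE\|y_1(\theta)-y_1^\star\|^2 .
\]
We write $\cL$ for either one, and $\Linf=\EE\|\Pi^\perp y^\star_L\|^2$ for the loss of the power method.

Let $\mathcal D$ be the set of $\theta$ for which no column that the prediction depends on vanishes before normalization, for any $(X,a)$ in the support. The support is compact, so $\mathcal D$ is open and $\cL$ is smooth on it. By training we mean the maximal solution in $\mathcal D$ of $\dot\theta=-\nabla\cL(\theta)$.

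\subsection{Initialization}
Put
\[
N=\begin{pmatrix}0&0\\I&0\end{pmatrix},\qquad \bt(w,v)=(vN,wN^\top),\qquad \rho=wv .
\]
\begin{proposition}[\citealp{wzc}, Appendices A and C]\label{prop:wzc}
For either loss and $\rho\ge0$, the value $\cL(\bt(w,v))=R(\rho)$ depends only on $\rho$. Moreover, $R'(\rho)<0$ and $\nabla\cL(\bt(w,v))=d^{-1}R'(\rho)\,\bt(v,w)$. For $\cL_L$, there is a constant $\Upsilon>0$ with $R'(\rho)\sim-\Upsilon\rho^{-2}$ as $\rho\to\infty$.
\end{proposition}

For $G\in\RR^{8d^2}$ and small $\delta>0$, we consider two initializations:
\[
\text{(I1)}\quad \theta=\delta G,\qquad\qquad \text{(I2)}\quad \theta=\bt(0,1)+\delta G .
\]
With $\delta=0$, (I2) is the initialization of \citet{wzc}. A statement holds for \emph{generic} $G$ if it holds outside a finite union of proper linear subspaces. A Gaussian $G$ is almost surely generic.

Each initialization has a \emph{reference trajectory} $\bt(t)=\bt(w(t),v(t))$, which solves the flow in the plane. For (I2) it starts at $\bt(0,1)$ at time $0$. For (I1) it is the solution with $w=v$ and $w(0)=1$, which satisfies $w(t)\asymp e^{\nu_0t}$ for $t\le0$, where $\nu_0=|R'(0)|/d$. In both cases $v^2-w^2$ is constant and $w,v$ increase to infinity.

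Under (I2), training starts at time $0$. Under (I1) we shift the clock to discount the time spent near the origin. Let $\bt(g_0,g_0)$ be the orthogonal projection of $G$ onto the line through $\bt(1,1)$. Generically $g_0\neq0$, and we may assume $g_0>0$ because $\theta$ and $-\theta$ define the same model. Training starts at the time $t_\delta=-\nu_0^{-1}\log(1/\delta)+O(1)$ defined by $w(t_\delta)=\delta g_0$.

\section{Main Results}
\subsection{Looped Transformers Leave the Power Method}
We first define the iteration that replaces the power method. For $Z\in\RR^{d\times d}$, let
\begin{equation}\label{eq:yZ}
S_Z=\sum_{j=1}^n\frac{x_jx_j^\top}{1+\|S^{L-1}Zx_j\|^2},\qquad y_Z=\frac{S_ZS^{L-1}a}{\|S_ZS^{L-1}a\|}.
\end{equation}
This is the power method with a reweighted covariance in the last step. Taking $Z=0$ gives $y_L^\star$. The effect of a small reweighting is governed by one number,
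\begin{equation}\label{eq:chi}
\chi=\EE\sum_{j=1}^n(x_j^\top S^{2L-2}x_j)(x_j^\top\Gamma x_j),\quad\text{where}\quad
\Gamma=2\,\EE_a\big[(\|\Pi^\perp y_L^\star\|^2I-\Pi^\perp)\,y_L^\star y_L^{\star\top}\big]S^{-1}.
\end{equation}
We assume $\chi\ne0$ and define a rate $\nu>0$ and a space of matrices $\cE$ by
\[
(\nu,\cE)=\begin{cases}\big(2\chi/(d(d-1)),\ \text{skew-symmetric matrices}\big)&\text{if }\chi>0,\\
\big(2|\chi|/d,\ \text{multiples of }I\big)&\text{if }\chi<0.\end{cases}
\]

\begin{example}\label{ex}
For every $L\ge2$, we have $\chi>0$ in the following cases (Appendix~\ref{app:aux}). They correspond to the two experimental tasks of \citet{wzc}.
\begin{enumerate}[label=(\alph*),nosep]
\item The columns are independent and uniform on the sphere, conditioned on $S\succeq\frac n{2d}I$, and $n$ is large enough in terms of $d$ and $L$.
\item The columns are the vectors of a uniformly random orthonormal basis, repeated with fixed positive multiplicities that are not all equal.
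\end{enumerate}
\end{example}
Since $\chi$ is linear in the law of $X$, the excluded distributions lie in a single hyperplane.

\begin{theorem}\label{thm:e2e}
Suppose that Assumption~\ref{ass} holds, $L\ge2$ and $\chi\ne0$. There are constants $r_0,C>0$ with the following property. Fix $r\in(0,r_0]$ and a generic $G$, and train on $\cL_L$ from (I1) or (I2). For all sufficiently small $\delta$, the flow exists up to a time $T=T(\delta)$ with
\[
T\sim\frac d{4\Upsilon}\left(\frac{2(2L-1)\Upsilon}{d\,\nu}\log\frac1\delta\right)^{2/(2L-1)},
\]
and the following statements hold. Limits are taken as $\delta\to0$ and are uniform in $(X,a)$.
\begin{enumerate}[leftmargin=*]
\item \textbf{The power method appears.} For every fixed $\alpha\in(0,1)$, $\|y_L(\theta(\alpha T))-y_L^\star\|\to0$.
\item \textbf{A reweighted iteration replaces it.} We have $\|y_L(\theta(T))-y_Z\|\to0$, where $Z$ is a scalar multiple of $W_{11}(T)$ that lies within $Cr^2$ of the sphere of radius $r$ in $\cE$.
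\item \textbf{The power method never returns.} At every time $t\ge T$ at which the flow is defined,
\[
\cL_L(\theta(t))\le\Linf-\frac{\nu r^2}4\qquad\text{and}\qquad \EE\|y_L(\theta(t))-y_L^\star\|\ge\frac{\nu r^2}8 .
\]
\end{enumerate}
In particular, for Gaussian $G$, the probability that the model converges to the power method tends to zero as $\delta\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:e2e}, and the mechanism is as follows. The block $W_{11}$ makes each data token write a small vector into its own lower half. Later layers amplify this vector by about $\rho S$, as they do for the query. On entering the last layer, token $j$ is nearly proportional to
\[
\begin{pmatrix}x_j\\ S^{L-1}Zx_j\end{pmatrix},\qquad Z=v\rho^{L-2}W_{11}.
\]
LN then shrinks the upper half, which produces the weights in \eqref{eq:yZ}. If $Z$ is skew-symmetric and $x_j$ is the top eigenvector, then $Zx_j$ is orthogonal to $x_j$ and misses the largest amplification. Tokens near the principal component therefore tend to keep more of their weight. Training exploits this by growing $W_{11}$ like $\delta\exp(\Theta(t^{L-1/2}))$. When $\chi>0$, the growing direction breaks the rotational symmetry of the weights, so an analysis restricted to blocks proportional to $I$ cannot detect it.

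Three comments help to interpret the theorem. First, the improvement at time $T$ is an improvement in angle, since $y_Z$ is a unit vector. This matters because $\cL_L$ can also be lowered by shrinking the output. Second, the proof shows that $\|\theta(T)-\bt(T)\|\to0$. A picture of the weights would still show the power-method pattern when the computed function has already changed by a constant. Third, minibatch noise does not trigger the instability. By Lemma~\ref{lem:sym}, the gradient of every sample in the diagonal blocks vanishes while those blocks are zero. This is why it does not appear in the SGD experiments of \citet{wzc}.

\subsection{Layerwise Guidance Yields the Exact Power Method}
From the structured initialization, guided training approaches a power iteration only as the weights diverge. Random initialization changes this as well.

\begin{theorem}\label{thm:guided}
Suppose that Assumption~\ref{ass} holds. Fix a generic $G$ and train on $\Lg$ from (I1) or (I2). For all sufficiently small $\delta$, the flow exists for all later times and has the following properties.
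\begin{enumerate}[leftmargin=*]
\item \textbf{Structure of the limit.} The weights converge to a finite limit with
\[
V=\begin{pmatrix}0&0\\ vI&-\beta^{-1}I\end{pmatrix},\qquad W_{12}=wI,\qquad \sym W_{22}=\beta I,
\]
where $wv=2\log(1/\delta)+O(1)$ and $|\beta|=1+o(1)$. The limiting layer outputs exactly $Sa/\|Sa\|$ for every $X$ and every unit vector $a$ with $Sa\ne0$.
\item \textbf{Convergence.} There is a time $T=O(\log^3(1/\delta))$ such that, for all $t>T$,
\[
\Lg(\theta(t))=O\Big(\min\Big\{\delta^{1/3},\ \frac{\log^4(1/\delta)}{(t-T)^2}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:guided}. In the limit, the attention of the query to itself contributes $V_{22}aa^\top W_{22}a=-a$, which cancels the residual connection. The leading term of $wv$ comes from a conservation law and does not depend on the data. Taking $\delta=\varepsilon^4$ gives loss at most $\varepsilon$ in time $O(\log^3(1/\varepsilon))$.

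The blocks $W_{11}$ and $W_{21}$ receive no gradient from $\Lg$. If they are reset to zero after training, unit-norm data tokens stay fixed. Looping the limiting layer then gives $y_L^\star$ exactly for every $L$, in or out of distribution.

The same cancellation bears on the layer without LN, for which \citet{wzc} prove a positive limiting loss. With target $Sa$, $W_{22}=mI$ and $V_{22}=-mI$, that loss equals $\EE\|(1-m^2)a+(\rho-1)Sa\|^2$. Their limit minimizes it over $\rho$ at $m=0$. There its derivative in $m^2$ is $-2\big(1-(\EE\, a^\top Sa)^2/\EE\|Sa\|^2\big)<0$. That limit is thus a strict saddle, and the loss vanishes at $m=\rho=1$.

\section{Conclusions and Limitations}
From a small random initialization, a looped transformer with LN finds the power method without being told to. It keeps that method when it is supervised to do so. Under end-to-end training, it learns to use LN to reweight the data and moves on.

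We do not identify the final limit of end-to-end training, and the guaranteed gain in Theorem~\ref{thm:e2e} is a constant that may be small. That theorem does not cover $L=1$ or $\chi=0$. Both theorems concern population gradient flow as $\delta\to0$ with $d,n,L$ fixed. Their finite-time conclusions transfer to gradient descent when the step size is small enough in terms of $\delta$. A fixed step size needs a different analysis: by Lemmas~\ref{lem:blowup} and~\ref{lem:hessF}, the Hessian of $\cL_L$ along the reference trajectory has eigenvalues of both signs and of order $t^{L-3/2}$.

\appendix
\section{Proof of Theorem \ref{thm:e2e}}\label{app:e2e}
The proof has three steps.
\begin{enumerate}[nosep]
\item We show that training joins the reference trajectory, carrying a generic perturbation of size $\delta$ in the diagonal blocks. This step covers both losses.
\item We compute the rescaled loss near the reference trajectory for large $\rho$.
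\item We follow the perturbation until it lowers the loss by a constant.
\end{enumerate}
Write $\theta=(p,q)$, where $p=(V_{12},V_{21},W_{12},W_{21})$ and $q=(V_{11},V_{22},W_{11},W_{22})$. We will use the identity
\begin{equation}\label{eq:fourth}
\EE[(a^\top Aa)(a^\top Ba)]=\frac{\tr A\,\tr B+2\langle\sym A,\sym B\rangle}{d(d+2)} .
\end{equation}

\subsection{Joining the Reference Trajectory}
\begin{lemma}\label{lem:sym}
For each $(X,a)$, the prediction $y_L(p,q)$ is even in $p$ and even in $q$. Both losses are invariant under conjugating all eight blocks by the same orthogonal matrix.
\end{lemma}
\begin{proof}
Let $J=\diag(I,-I)$. Then $\mathrm{TF}(JE;JVJ,JWJ)=J\,\mathrm{TF}(E;V,W)$ for every $E$. For the input matrix, $JE$ is $E$ with its last column negated, and negating a column commutes with the layer. Comparing the lower halves of the last columns gives $y_L(-p,q)=y_L(p,q)$. Since $y_L(-\theta)=y_L(\theta)$, evenness in $q$ follows. Finally, conjugating the blocks by $O$ and replacing $(X,a)$ by $(OX,Oa)$ replaces $y_L$ by $Oy_L$. Now apply (A2).
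\end{proof}

\begin{lemma}\label{lem:origin}
For either loss, $\nabla_q^2\cL(0)=0$. The operator $-\nabla^2\cL(0)$ has the eigenvector $\bt(1,1)$ with eigenvalue $\nu_0$, and its eigenvalues on the orthogonal complement are at most $\nu_0/3$.
\end{lemma}
\begin{proof}
Put $A=W_{12}$ and $B=V_{21}$, and take $L=1$ for $\Lg$. Each layer moves each token by $O(\|\theta\|^2)$, so
\[
y_L=a+LP_a\big(BSAa+(a^\top W_{22}a)V_{22}a\big)+O(\|\theta\|^4).
\]
The quadratic part of the loss is therefore $\EE[g^\top(BSAa+(a^\top W_{22}a)V_{22}a)]$, where $g=g(X,a)$ is orthogonal to $a$ and equivariant under orthogonal maps. Invariance under the orthogonal maps that fix $a$ gives, for a constant $\kappa$,
\[
\EE[g\mid a]=0,\qquad \EE[g_iS_{jk}\mid a]=\kappa\big((P_a)_{ij}a_k+(P_a)_{ik}a_j\big).
\]
The term with $V_{22}$ thus vanishes, and the quadratic part is
\[
\kappa\,\EE\big[(\tr B)\,a^\top Aa+a^\top B^\top Aa-2(a^\top Aa)(a^\top Ba)\big]=\kappa\langle B,\mathcal TA\rangle .
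\]
By \eqref{eq:fourth}, $\mathcal T$ acts as $\frac{d-1}d$ on multiples of $I$, as $\frac1d$ on skew-symmetric matrices, and as $\frac{d-2}{d(d+2)}$ on traceless symmetric matrices. Taking $A$ and $B$ proportional to $I$ gives $\kappa(d-1)=R'(0)<0$. The nonzero Hessian eigenvalues are $\pm\kappa$ times those of $\mathcal T$. The claim follows since $d-1\ge3$.
\end{proof}

\begin{lemma}\label{lem:launch}
For either loss and either initialization, there is an invertible solution of $\dot\Phi=-\nabla^2_q\cL(\bt(t))\Phi$, independent of $G$, such that for each fixed $t\ge0$,
\[
\|\theta(t)-\bt(t)\|=O(\delta^{2/3}),\qquad q(t)=\delta\,\Phi(t)G_q+o(\delta).
\]
Here $G_q$ is the $q$-part of $G$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sym}, $\nabla_q\cL(p,0)=0$. Near the reference trajectory we therefore have
\begin{equation}\label{eq:q}
\dot q=-\mathcal H(\theta)q,\qquad \mathcal H(p,q)=\int_0^1\nabla_q^2\cL(p,uq)\,du ,
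\end{equation}
and $\mathcal H$ is smooth. Under (I2), the lemma follows from \eqref{eq:q} and Lipschitz dependence on initial data. Under (I1), the same reasoning shows that it suffices to treat $t=0$.

Let $\Delta=\theta-\bt$. In a fixed neighborhood of the closure of $\{\bt(t):t\le0\}$,
\[
\dot\Delta=-\nabla^2\cL(0)\Delta+O\big((e^{\nu_0t}+\|\Delta\|)\|\Delta\|\big).
\]
The vector $\Delta(t_\delta)$ is orthogonal to $\bt(1,1)$, and $e^{\nu_0t_\delta}\asymp\delta$. Put $h(t)=e^{-\nu_0t}\|\Delta(t)\|$, so that $h(t_\delta)\le K$ for some $K$ independent of $\delta$. Variation of constants and Lemma~\ref{lem:origin} give
\[
h(t)\le Ke^{-2\nu_0(t-t_\delta)/3}+j(t),\qquad j(t)=C\int_{t_\delta}^te^{\nu_0u}(1+h(u))h(u)\,du .
\]
As long as $j\le1$, we have $j'\le C(K+2)e^{\nu_0t}\big(Ke^{-2\nu_0(t-t_\delta)/3}+j\big)$. Gr\"onwall's inequality gives $j=O(\delta^{2/3})$ for $t\le0$, and hence $\|\Delta(t)\|=O(\delta^{2/3}e^{\nu_0t/3})$. For small $\delta$, these bounds keep $j<1$ and keep the flow in the neighborhood. They thus hold on all of $[t_\delta,0]$.

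It follows that $\int_{t_\delta}^0\|\mathcal H(\theta)-\mathcal H(\bt)\|\,dt\to0$. Since $\mathcal H(0)=0$, the function $\mathcal H(\bt(t))=O(e^{\nu_0t})$ is integrable on $(-\infty,0]$. The propagator of \eqref{eq:q} from $t_\delta$ to $0$ therefore converges to the propagator of $-\mathcal H(\bt(t))$ from $-\infty$ to $0$. The latter is invertible by Liouville's formula, and we take it as $\Phi(0)$.
\end{proof}

\subsection{The Loss Near the Power Method}
Define $F(Z)=\EE\|\Pi^\perp y_Z\|^2$.

\begin{lemma}\label{lem:blowup}
Let $L\ge2$ and $0<w\le v$, and put $s=1/\rho$ and $\epsilon=s^{L-2}/v$. For $U=(U^V,U^W)$ with $\|U\|\le1$, put $Z=U^W_{11}$. If $s$ is small enough, then $\bt(w,v)+\epsilon U\in\mathcal D$. Moreover, the differences
\[
y_L(\bt(w,v)+\epsilon U)-y_Z\qquad\text{and}\qquad \cL_L(\bt(w,v)+\epsilon U)-F(Z),
\]
together with their first three derivatives in $U$, are bounded in norm by $Cs$.
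\end{lemma}
\begin{proof}
Put $\omega=w/v$. If the current token matrix is $E$ and $\Sigma=EE^\top$, the layer multiplies each token, before normalization, by
\[
M=I+s^{-1}N\Sigma N^\top+s^{L-2}\big(N\Sigma U^W+\omega U^V\Sigma N^\top\big)+\omega s^{2L-3}U^V\Sigma U^W .
\]
Treat $s$ and $\omega\in[0,1]$ as independent variables. Call a quantity \emph{regular} if it extends to a smooth function of $(s,\omega,U,X,a)$ near the compact set where $s=0$.

We claim that after $\ell\le L-1$ layers, data token $j$ has the form $(x_j^\ell,s^{L-1-\ell}z_j^\ell)$, where $x_j^\ell$, $z_j^\ell$ and the query token are regular. This holds for $\ell=0$ with $z_j^0=0$. Suppose it holds for some $\ell\le L-2$, so that $\Sigma$ is regular. Put $k=L-1-\ell\ge1$ and let $e=(x,s^kz)$ be a data token. Using $N^\top e=s^k(z,0)$ and $2L-3\ge L-1\ge k$, we obtain
\begin{equation}\label{eq:data}
Me=\Big(x,\ s^{k-1}\big(\Sigma_{11}z+s^\ell[\Sigma U^We]_{\rm upper}\big)\Big)+s^k\cdot(\text{regular}).
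\end{equation}
For the query token $e$ we may normalize $sMe$ in place of $Me$, and
\begin{equation}\label{eq:query}
sMe=(0,\Sigma_{11}e_{\rm lower})+s\cdot(\text{regular}).
\end{equation}
Formula \eqref{eq:query} also applies in the last layer. Normalization preserves regularity provided the norm is nonzero at $s=0$.

We evaluate the recursion at $s=0$. Initially $\Sigma=\diag(S,aa^\top)$, so $[\Sigma U^We]_{\rm upper}=SZx_j$. By \eqref{eq:data}, for $1\le\ell\le L-2$ we have $x_j^\ell=x_j$, $z_j^\ell=S^\ell Zx_j$ and $\Sigma_{11}=S$. After $L-1$ layers, token $j$ is the normalization of $(x_j,S^{L-1}Zx_j)$. All these data tokens have norm at least $1$ before normalization.

By \eqref{eq:query}, the upper half of the query stays zero. Hence $\Sigma_{11}=S_Z$ in the last layer. The lower half of the query is multiplied $L-1$ times by $S$ and then by $S_Z$. Both matrices are uniformly positive definite, so no norm vanishes. This closes the induction and shows that $y_L$ is regular and equals $y_Z$ at $s=0$. The bounds follow from compactness and the mean value theorem in $s$.
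\end{proof}

\begin{lemma}\label{lem:hessF}
We have $F(Z)=\Linf+Q(Z)+O(\|Z\|^4)$, where
\[
Q(Z)=\frac{\chi}{(d-1)(d+2)}\Big((\tr Z)^2+\tr(Z^2)-\frac2d\|Z\|^2\Big).
\]
If $\chi\ne0$, then $\nabla^2F(0)$ is indefinite, and its least eigenvalue is $-\nu$ with eigenspace $\cE$.
\end{lemma}
\begin{proof}
Write $y=y_L^\star$ and $\phi=\|\Pi^\perp y\|^2$. If the matrix $S$ in the last power step is perturbed by $D$, the first-order change of $\phi$ is $2y^\top(\Pi^\perp-\phi I)DS^{-1}y$. Work in an eigenbasis of $S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and average over the signs of the coordinates of $a$. This shows that $\Gamma$ is diagonal, with entries
\begin{equation}\label{eq:Gamma}
\Gamma_i=\frac2{\lambda_i}\EE_a\big[(\phi-\mathbf 1\{\lambda_i<\lambda_1\})y_i^2\big],
\end{equation}
and that the averaged first-order change is $-\langle\Gamma,D\rangle$. Since $S_Z-S=-\sum_j\|S^{L-1}Zx_j\|^2x_jx_j^\top+O(\|Z\|^4)$, the expansion holds with
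\[
Q(Z)=\EE\tr(Z^\top S^{2L-2}ZK),\qquad K=\sum_j(x_j^\top\Gamma x_j)x_jx_j^\top .
\]
By (A1) and \eqref{eq:Gamma}, $\tr K=\sum_i\lambda_i\Gamma_i=0$.

By (A2), the tensor $\EE[(S^{2L-2})_{ij}K_{kl}]$ is isotropic, so it is a combination of products of two entries of $I$. It is symmetric and traceless in $(k,l)$, and $\EE\langle S^{2L-2},K\rangle=\chi$. Hence it equals
\[
\frac{\chi}{(d-1)(d+2)}\Big(I_{ik}I_{jl}+I_{il}I_{jk}-\frac2dI_{ij}I_{kl}\Big),
\]
which gives the formula for $Q$. The eigenvalues of the form $Q$ are $\chi/d$ on multiples of $I$, $\frac{\chi(d-2)}{d(d-1)(d+2)}$ on traceless symmetric matrices, and $-\frac\chi{d(d-1)}$ on skew-symmetric matrices. Those of the Hessian are twice as large.
\end{proof}

\subsection{Growth of the Perturbation}
\begin{proof}[Proof of Theorem~\ref{thm:e2e}]
\textbf{Step 1: A new clock.}
Evaluate $\rho,s,\epsilon$ along the reference trajectory. Both $s$ and $\epsilon$ decrease to zero. Fix $t_0$ after which Lemma~\ref{lem:blowup} applies, and put $\tau(t)=\int_{t_0}^t\epsilon^{-2}$. Proposition~\ref{prop:wzc} gives $\dot\rho\sim2\Upsilon/(d\rho)$. Since $\epsilon^{-2}\sim\rho^{2L-3}$,
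\begin{equation}\label{eq:clock}
\rho^2\sim\frac{4\Upsilon t}d,\qquad \tau\sim\frac{d\,\rho^{2L-1}}{2(2L-1)\Upsilon}.
\end{equation}
Let $H$ be the operator on $q$-space that equals $\nabla^2F(0)$ on the block $W_{11}$ and zero on the other blocks. Its least eigenvalue is $-\nu$, with eigenspace $\cE$. Let $\gamma>0$ be the gap to its next eigenvalue, and let $\qp$ be the projection of $q$ onto $\cE$.

Write $\Delta=\theta-\bt=(\Delta_p,q)$. By Lemma~\ref{lem:blowup}, $\epsilon^2\nabla^2\cL_L(\bt+\Delta)=\diag(0,H)+O(s+\|\Delta\|/\epsilon)$ whenever $\|\Delta\|\le\epsilon$. Let a prime denote $d/d\tau$. Using \eqref{eq:q} and the fact that $\bt$ also solves the flow, we get for $\|\Delta\|\le\epsilon$
\begin{equation}\label{eq:scaled}
q'=-(H+\mathcal R)q,\qquad \|\mathcal R\|_{\rm op}\le\vartheta,\qquad \|\Delta_p'\|\le\vartheta\|\Delta\|,\qquad \vartheta=C_1\Big(s+\frac{\|\Delta\|}\epsilon\Big),
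\end{equation}
for a constant $C_1$. Put $\eta=2C_1r$ and $\kappa=5\eta/\gamma$. Take $r_0<1$ small enough that $\eta\le\nu/8$ and $\kappa\le1$.

\medskip\noindent\textbf{Step 2: Entering a cone.}
The function $\Phi(t)G_q$ from Lemma~\ref{lem:launch} solves an equation $q'=-(H+O(s))q$. By Lemma~\ref{lem:cone}(b), for generic $G$ there is a time $t_1\ge t_0$ with $s(t_1)\le r$ at which it lies in the interior of the cone $\{\|q-\qp\|\le\kappa\|\qp\|\}$. By Lemma~\ref{lem:launch}, for small $\delta$ the vector $q(t_1)$ lies in this cone too, with $\|\qp(t_1)\|\asymp\delta$ and $\|\Delta(t_1)\|=O(\delta^{2/3})$.

Let $T$ be the first time after $t_1$ at which $\|\Delta\|=r\epsilon$. Until then the flow stays in $\mathcal D$ and $\vartheta\le\eta$. By Lemma~\ref{lem:cone}(a), $q$ stays in the cone and
\begin{equation}\label{eq:growth}
\big|(\log\|\qp\|)'-\nu\big|\le2\vartheta\le\nu/4 .
\end{equation}
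Put $\tau_1=\tau(t_1)$. Since $\|\qp\|\le r\epsilon$ is bounded, we have $e^{3\nu(\tau-\tau_1)/4}=O(1/\delta)$ up to time $T$. Thus $T$ is finite and $\tau(T)=O(\log(1/\delta))$. By \eqref{eq:clock}, also $1/\epsilon(T)=O(\log(1/\delta))$.

\medskip\noindent\textbf{Step 3: The other directions stay small.}
Since $\eta\le\nu/8$, we have $e^{\eta(\tau-\tau_1)}=O(\delta^{-1/6})$. Gr\"onwall's inequality, \eqref{eq:scaled} and \eqref{eq:growth} give, in the clock $\tau$,
\[
\|\Delta_p(\tau)\|\le e^{\eta(\tau-\tau_1)}\|\Delta_p(\tau_1)\|+2\eta\int_{\tau_1}^\tau e^{(\eta-3\nu/4)(\tau-u)}\|\qp(\tau)\|\,du .
\]
Combining this with the cone condition, we obtain on $[t_1,T]$
\begin{equation}\label{eq:align}
\|\Delta-\qp\|\le O(\delta^{1/2})+Cr\|\qp\| .
\end{equation}
Since $\epsilon$ is decreasing, \eqref{eq:growth} and \eqref{eq:align} imply
\begin{equation}\label{eq:before}
\frac{\|\Delta\|}\epsilon\le O\big(\delta^{1/2}\log(1/\delta)\big)+Cr\,e^{-3\nu(\tau(T)-\tau)/4}.
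\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
For small $r_0$, \eqref{eq:align} gives $\|\qp(T)\|\asymp\epsilon(T)$. By \eqref{eq:growth}, this forces $T\to\infty$ as $\delta\to0$. By \eqref{eq:before} and $s\to0$, we have $\int_{\tau_1}^{\tau(T)}\vartheta\,d\tau=o(\tau(T))$. Integrating \eqref{eq:growth} and using $|\log\epsilon(T)|=O(\log\tau(T))$ gives $\nu\tau(T)\sim\log(1/\delta)$. Together with \eqref{eq:clock}, this is the formula for $T$.

For fixed $\alpha\in(0,1)$, we have $\tau(T)-\tau(\alpha T)\to\infty$. By \eqref{eq:before}, $\|\Delta\|/\epsilon\to0$ at time $\alpha T$. Lemma~\ref{lem:blowup} then gives statement~1.

At time $T$, the vector $U=\Delta/\epsilon$ has norm $r$. By \eqref{eq:align}, it lies within $Cr^2$ of $\cE$ for small $\delta$. Lemma~\ref{lem:blowup} gives statement~2 with $Z=W_{11}(T)/\epsilon(T)$.

By Lemmas~\ref{lem:blowup} and~\ref{lem:hessF},
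\[
\cL_L(\theta(T))\le\Linf-\frac{\nu r^2}2+Cr^3+o(1)\le\Linf-\frac{\nu r^2}4
\]
if $r_0$ and $\delta$ are small. The loss does not increase along the flow, so this bound persists. Finally, $y\mapsto\|\Pi^\perp y\|^2$ is $2$-Lipschitz on the unit ball, which gives the second bound in statement~3.
\end{proof}

\section{Proof of Theorem \ref{thm:guided}}\label{app:guided}
The proof has three steps.
\begin{enumerate}[nosep]
\item We compute the flow on a four-dimensional invariant subspace and bound the curvature transverse to it.
\item We follow the flow until the residual connection is almost cancelled.
\item We prove a gradient inequality near the resulting point and deduce convergence.
\end{enumerate}

\subsection{A Four-Dimensional Invariant Subspace}
Before normalization, the query token after one layer is $(g,h)$, where
\[
g=V_{11}SW_{12}a+(a^\top W_{22}a)V_{12}a,\qquad h=a+V_{21}SW_{12}a+(a^\top W_{22}a)V_{22}a .
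\]
Thus $W_{11}$, $W_{21}$ and the skew-symmetric part of $W_{22}$ do not affect $\Lg$. They remain constant, and we discard them. Expanding the square shows that
\begin{equation}\label{eq:sample}
\|y_1-y_1^\star\|^2=\zeta\,\varphi(h)+(1-\zeta)^2,\qquad \varphi(h)=\Big\|\frac h{\|h\|}-y_1^\star\Big\|^2,\qquad \zeta=\Big(1+\frac{\|g\|^2}{\|h\|^2}\Big)^{-1/2}.
\end{equation}
Introduce scalars $\sigma=(w,v,b,m)$ and traceless matrices $A_i,B_i$ by
\[
W_{12}=wI+A_1,\quad V_{21}=vI+B_1,\quad \sym W_{22}=(b+m)I+A_2,\quad V_{22}=(b-m)I+B_2 .
\]
Put $z=(V_{11},V_{12})$ and $\xi=(A_1,B_1,A_2,B_2,z)$. In this appendix, set
\[
\rho=wv,\qquad k=1+b^2-m^2,\qquad s=k/\rho .
\]
The number $k$ is the coefficient of the residual connection that remains uncancelled. Let $\hat A_1=A_1/w$, $\hat B_1=B_1/v$, $\hat A_2=(b-m)A_2/\rho$ and $\hat B_2=(b+m)B_2/\rho$. Then $h/\rho=(S+sI)a+h_1+h_2$, where
\[
h_1=\hat B_1Sa+S\hat A_1a+(a^\top\hat A_2a)a+\hat B_2a,\qquad h_2=\hat B_1S\hat A_1a+\rho^{-1}(a^\top A_2a)B_2a .
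\]
For a large constant $\rho_0\ge1$, we work in the region
\[
\Omega=\{w,v>0,\ \rho\ge\rho_0,\ 1/2\le w/v\le2,\ |b|\le2,\ |m|\le2,\ \|\xi\|\le1\}.
\]
There $\|h/\rho\|\ge\underline\lambda/2$, and the functions $h/\rho$ and $g/\rho$ are bounded together with their derivatives of each order. The derivatives of $\Lg$ of each order are therefore bounded on $\Omega$.

At $\xi=0$, the loss equals $f(s)=\EE\varphi((S+sI)a)$. Write $P^\star=P_{y_1^\star}$. At $h=Sa$, both $\varphi$ and $\nabla\varphi$ vanish, and $\frac12\nabla^2\varphi=P^\star/\|Sa\|^2$. Hence $f'(0)=0$, and $f''(0)>0$ by Lemma~\ref{lem:ident}. For $k\ge0$ we thus have, uniformly on $\Omega$,
\[
\mu:=\frac{f'(s)}{d\rho}\asymp\frac k{\rho^2}.
\]
The loss is invariant under orthogonal conjugation and under $z\mapsto-z$. Only $\xi=0$ is fixed by all these maps, so $\nabla_\xi\Lg(\sigma,0)=0$ for every $\sigma$. The squared parameter norm is $d(w^2+v^2+2b^2+2m^2)+\|\xi\|^2$. Consequently, on $\Omega$,
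\begin{equation}\label{eq:ode}
(\dot w,\dot v,\dot b,\dot m)=\mu\Big(\frac kw,\frac kv,-b,m\Big)+O(\|\xi\|^2),\qquad \dot\xi=-\nabla_\xi^2\Lg(\sigma,0)\,\xi+O(\|\xi\|^2).
\end{equation}
Without the error terms, this system conserves the two quantities
\begin{equation}\label{eq:conserved}
v^2-w^2\qquad\text{and}\qquad w^2-2\log|m|+m^2+b^2 .
\end{equation}
The next lemma shows that $\xi$ grows at no more than half the exponential rate of $m$.

\begin{lemma}\label{lem:normal}
If $\rho_0$ is large enough, then $\nabla_\xi^2\Lg(\sigma,0)\succeq-\frac\mu2I$ at all points of $\Omega$ with $k\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:sample}, the part of the loss that is quadratic in $\xi$ equals
\[
\tfrac12\EE[h_1^\top\nabla^2\varphi\,h_1]+\EE[\nabla\varphi^\top h_2]+O(s^2/\rho)\|z\|^2,
\]
where the derivatives of $\varphi$ are taken at $(S+sI)a$. For the last term we used $\varphi=O(s^2)$ and $\|g\|^2/\|h\|^2=O(\|z\|^2/\rho)$.

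Since $s=O(1/\rho_0)$ is small, Lemma~\ref{lem:ident} bounds the first term below by $c(\|\hat A_1\|^2+\|\hat B_1\|^2)$. Since $\nabla\varphi=O(s)$, this absorbs the contribution of $\hat B_1S\hat A_1a$ to the second term.

By equivariance, $\EE[\nabla\varphi\mid a]$ is a constant multiple of $a$, and the constant is $\EE[\nabla\varphi^\top a]=f'(s)$. By \eqref{eq:fourth}, the rest of the second term is
\[
\frac{f'(s)}\rho\,\EE[(a^\top A_2a)(a^\top B_2a)]=\frac{2\mu}{d+2}\langle A_2,B_2\rangle\ge-\frac\mu6\|\xi\|^2 .
\]
The third term is $O(s\mu)\|z\|^2$, which is at least $-\frac\mu{12}\|\xi\|^2$ for large $\rho_0$. The quadratic part is thus at least $-\frac\mu4\|\xi\|^2$.
\end{proof}

\subsection{Cancellation of the Residual Connection}
Write $\Lambda=\log(1/\delta)$.

\begin{lemma}\label{lem:cancel}
For generic $G$ and small $\delta$, there is a time $T=O(\Lambda^3)$ at which
\[
k=\delta^{1/6},\qquad \|\xi\|=O(\delta^{1/6}),\qquad b=o(1),\qquad v^2-w^2=O(1),\qquad \rho=2\Lambda+O(1).
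\]
\end{lemma}
\begin{proof}
Fix $t_1$ such that $w(t_1)^2\ge2\rho_0$ on the reference trajectory. The coordinates $b$ and $m$ are linear functions of $q$. By Lemma~\ref{lem:launch}, we have $b=O(\delta)$ and $\|\xi\|=O(\delta^{2/3})$ at time $t_1$. Moreover, $m(t_1)/\delta$ converges to a nonzero linear functional of $G$, so $|m(t_1)|\asymp\delta$ for generic $G$. By the symmetry $q\mapsto-q$, we may assume $m(t_1)>0$.

Let $T$ be the first time after $t_1$ at which one of the following conditions fails:
\[
\text{(i) }\|\xi\|^2<\delta^{1/4}m,\qquad \text{(ii) }\theta\in\operatorname{int}\Omega,\qquad \text{(iii) }t<\Lambda^4,\qquad \text{(iv) }k>\delta^{1/6}.
\]
All four hold at $t_1$. We show that (i)--(iii) still hold at $T$.

On $[t_1,T]$, equation \eqref{eq:ode} and Lemma~\ref{lem:normal} give
\[
\frac d{dt}\log m=\mu+O(\delta^{1/4}),\qquad \frac d{dt}\|\xi\|^2\le\big(\mu+O(\delta^{1/8})\big)\|\xi\|^2 .
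\]
Since $T\le\Lambda^4$, the ratio $\|\xi\|^2/m$ grows by a factor of at most $1+o(1)$. Hence $\|\xi\|^2=O(\delta^{1/3}m)$, and (i) holds at $T$.

The error terms in \eqref{eq:ode} are now $O(\delta^{1/3})$. Since $\mu>0$, we get $b=O(\delta^{1/3}\Lambda^4)$, and $k>0$ gives $m^2\le1+b^2$. The gradient is bounded on $\Omega$, so $w,v=O(\Lambda^4)$. It follows that both quantities in \eqref{eq:conserved} change by $o(1)$, and that $w^2$ decreases by at most $o(1)$. Thus (ii) holds at $T$, and on $[t_1,T]$
\begin{equation}\label{eq:rho}
\rho=w^2+O(1)=2\log(m/\delta)+O(1)\le2\Lambda+O(1).
\end{equation}

Since $k\ge\delta^{1/6}$ and $b^2=o(\delta^{1/6})$, we have $k/2\le1-m^2\le k$. By \eqref{eq:rho}, $\mu\ge ck/\Lambda^2$, which dominates $\delta^{1/4}$. Therefore
\[
\frac d{dt}\log\frac{m^2}{1-m^2}=\frac2{1-m^2}\,\frac d{dt}\log m\ge\frac c{\Lambda^2}.
\]
The logarithm on the left starts at $-2\Lambda+O(1)$ and is at most $\Lambda/6+O(1)$. Hence $T=O(\Lambda^3)$, and (iii) holds at $T$.

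It is thus (iv) that fails. So $k(T)=\delta^{1/6}$ and $m(T)\to1$, and \eqref{eq:rho} gives the value of $\rho$.
\end{proof}

\subsection{Convergence of the Weights}
\begin{proof}[Proof of Theorem~\ref{thm:guided}]
Let $\mathcal B\subset\Omega$ be the ball of radius $\Lambda^{-5}$ around $\theta(T)$. On $\mathcal B$ we use the coordinates $(w,v,b)$, $x=(k,A_1,B_1,A_2,B_2)$ and $z$, with $m=\sqrt{1+b^2-k}$. This change of coordinates and its inverse have bounded derivatives. Put $\varsigma=\|x\|+\|z\|^2$, which is $O(\Lambda^{-5})$ on $\mathcal B$.

In \eqref{eq:sample}, the function $\varphi(h)$ is independent of $z$ and vanishes to second order at $x=0$. The ratio $\|g\|^2/\|h\|^2$ is a quadratic form in $z$ whose coefficients are smooth in $x$. For fixed $(w,v,b)$, Taylor expansion therefore gives $\Lg=Q_2(x)+Q_4(z)+\mathrm{Rem}$, where
\[
Q_2=\EE\frac{\|P^\star(h_1+sa)\|^2}{\|Sa\|^2},\qquad Q_4=\EE\frac{\|g_1\|^4}{4\rho^4\|Sa\|^4},\qquad g_1=wV_{11}Sa+(b+m)V_{12}a .
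\]
In these formulas $m$ is evaluated at $k=0$. Let $\mathcal X=x\cdot\nabla_x+\frac12z\cdot\nabla_z$. Then $\mathcal X(Q_2+Q_4)=2(Q_2+Q_4)$. By the derivative bounds on $\Omega$, both $\mathrm{Rem}$ and $\mathcal X\,\mathrm{Rem}$ are $O(\varsigma^3)$, uniformly in $\delta$.

Lemma~\ref{lem:ident} gives $Q_2\ge c\Lambda^{-2}\|x\|^2$. Next, Assumption~\ref{ass} gives $\EE S=\frac ndI$ and $\EE(S-\frac ndI)^2=c_0I$ for some $c_0>0$. Hence
\[
d\,\EE\|g_1\|^2=\big\|\tfrac ndwV_{11}+(b+m)V_{12}\big\|^2+c_0w^2\|V_{11}\|^2\ge c\|z\|^2,
\]
and Jensen's inequality gives $Q_4\ge c\Lambda^{-4}\|z\|^4$. Thus $Q_2+Q_4\ge c\Lambda^{-4}\varsigma^2$, and the remainders are smaller by a factor $O(1/\Lambda)$. On $\mathcal B$ we obtain
\[
c\Lambda^{-4}\varsigma^2\le\Lg\le\mathcal X\Lg\le C\varsigma^{1/2}\|\nabla\Lg\| ,
\]
and therefore
\begin{equation}\label{eq:loj}
\|\nabla\Lg\|\ge c\Lambda^{-1}\Lg^{3/4}.
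\end{equation}

By Lemma~\ref{lem:cancel}, $\Lg(\theta(T))=O(\varsigma^2)=O(\delta^{1/3})$. While the flow is in $\mathcal B$ and the loss is positive, \eqref{eq:loj} gives
\[
-\frac d{dt}\Lg^{1/4}\ge c\Lambda^{-1}\|\dot\theta\|,\qquad \frac d{dt}\Lg^{-1/2}\ge c\Lambda^{-2}.
\]
By the first inequality, the path after time $T$ has length $O(\Lambda\delta^{1/12})=o(\Lambda^{-5})$. The flow thus stays in $\mathcal B$ forever and converges. The second inequality gives $\Lg\le C\Lambda^4(t-T)^{-2}$, which completes statement~2.

At the limit the loss is zero, so $x=0$ and $z=0$. Put $\beta=b+m$. Then $k=0$ means $b-m=-1/\beta$. Moreover $\rho=2\Lambda+O(1)$, $g=0$ and $h=\rho Sa$. This is statement~1.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}\label{lem:cone}
Let $H$ be symmetric, with least eigenvalue $-\nu$ and corresponding eigenspace $\cE$. Suppose that its other eigenvalues are at least $-\nu+\gamma$, where $\gamma>0$. Consider $q'=-(H+\mathcal R(\tau))q$ with $\mathcal R$ continuous. Write $q=\qp+q^\perp$ with $\qp\in\cE$ and $q^\perp\perp\cE$. For $0<\kappa\le1$, let $\mathcal K_\kappa=\{q\ne0:\|q^\perp\|\le\kappa\|\qp\|\}$.
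\begin{enumerate}[label=(\alph*)]
\item If $\|\mathcal R\|_{\rm op}\le\eta<\gamma\kappa/4$, then $\mathcal K_\kappa$ is forward invariant, and in it $|(\log\|\qp\|)'-\nu|\le2\|\mathcal R\|_{\rm op}$.
\item If $\mathcal R(\tau)\to0$, then every solution outside a proper subspace lies, for each $\kappa$, in the interior of $\mathcal K_\kappa$ at arbitrarily late times.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the cone, $\|q\|\le2\|\qp\|$, which gives the bound on the rate. On the boundary of the cone,
\[
(\log\|q^\perp\|)'\le\nu-\gamma+2\eta/\kappa<\nu-2\eta\le(\log\|\qp\|)',
\]
so a solution cannot leave it.

(b) The solutions with $\limsup\tau^{-1}\log\|q\|<\nu$ form a subspace. It is proper: by (a), a solution started in $\mathcal K_1$ at a late time satisfies $\tau^{-1}\log\|q\|\to\nu$. A nonzero solution that eventually avoids the interior of some $\mathcal K_\kappa$ satisfies $(\log\|q\|)'\le\nu-\gamma\kappa^2/(1+\kappa^2)+o(1)$, so it belongs to this subspace.
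\end{proof}

\begin{lemma}\label{lem:ident}
Suppose that Assumption~\ref{ass} holds. For all $s\in\RR$ and all traceless $A_1,B_1,A_2,B_2$ with $A_2$ symmetric,
\[
\EE\frac{\big\|P^\star\big(B_1Sa+SA_1a+(a^\top A_2a+s)a+B_2a\big)\big\|^2}{\|Sa\|^2}\ge c\,\|(s,A_1,B_1,A_2,B_2)\|^2 .
\]
\end{lemma}
\begin{proof}
The left side is a nonnegative quadratic form, so it suffices to show that it vanishes only at zero. Suppose that it vanishes, and put $\psi(a)=(a^\top A_2a+s)a+B_2a$. By continuity, $B_1Sa+SA_1a+\psi(a)$ is a multiple of $Sa$ for every unit vector $a$ and every $S$ in the support. The support contains all orthogonal conjugates of some positive definite matrix that is not a multiple of $I$. Let $S$ range over these conjugates.

Choose an eigenvalue $\lambda$ such that the remaining $d-1$ eigenvalues are not all equal. Fix $a$ and consider those $S$ with $Sa=\lambda a$. Applying $P_a$ gives $SP_aA_1a=-P_a(\lambda B_1a+\psi(a))$, and the right side does not depend on $S$. If $P_aA_1a$ were nonzero, we could make it an eigenvector of $S$ for either of two distinct eigenvalues, a contradiction. So every $a$ is an eigenvector of $A_1$. Since $A_1$ is traceless, $A_1=0$.

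There are $\alpha,\beta>0$ such that, for every orthonormal pair $(a,u)$, some $S$ satisfies $Sa=\alpha a+\beta u$. For an orthonormal triple $(a,u,u')$ we get $u'^\top(\alpha B_1a\pm\beta B_1u+\psi(a))=0$. Hence $u'^\top B_1u=0$ for all orthonormal $u,u'$, and so $B_1=0$.

Now $\psi(a)$ is a multiple of both $\alpha a+\beta u$ and $\alpha a-\beta u$, so $\psi=0$. Then every $a$ is an eigenvector of $B_2$, which gives $B_2=0$. Finally, $a^\top A_2a=-s$ for all unit $a$ gives $A_2=0$ and $s=0$.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex}]
Recall from the proof of Lemma~\ref{lem:hessF} that $\sum_jx_j^\top\Gamma x_j=\sum_i\lambda_i\Gamma_i=0$.

(a) Put $\hat S=\frac dnS$ and $\hat\Gamma=\frac nd\Gamma$. By the identity just recalled, $\chi$ is a positive multiple of $\EE Y_n$, where
\[
Y_n=\frac1n\sum_j\big(x_j^\top\sqrt n(\hat S^{2L-2}-I)x_j\big)\big(x_j^\top\hat\Gamma x_j\big).
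\]
The conditioning event has probability tending to one. Hence $\sqrt n(\hat S-I)$ is bounded in $L^2$ and converges in law to a nondegenerate isotropic Gaussian matrix $\Xi$ in the space of traceless symmetric matrices. Almost surely, the top eigenvalue of $\Xi$ is simple and positive. Let $\Pi_\Xi$ be its eigenprojector.

By \eqref{eq:chi} and \eqref{eq:fourth}, $\hat\Gamma$ is bounded and converges in law, jointly with $\sqrt n(\hat S-I)$, to
\[
2\,\EE_a\big[(\Pi_\Xi-(a^\top\Pi_\Xi a)I)aa^\top\big]=\frac2{d+2}\Big(\Pi_\Xi-\frac Id\Big).
\]
The empirical fourth moments of the $x_j$ converge in probability to those of the uniform distribution. By \eqref{eq:fourth}, $Y_n$ thus converges in law to a positive multiple of $\langle\Xi,\Pi_\Xi\rangle=\lambda_{\max}(\Xi)$. Since $Y_n$ is bounded in $L^2$, its mean converges to a positive number.

(b) Here the data consist of $\lambda_i$ copies of the $i$-th eigenvector of $S$, so
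\[
\chi=\sum_i\lambda_i^{2L-1}\Gamma_i=\sum_i\big(\lambda_i^{2L-2}-\lambda_1^{2L-2}\big)\lambda_i\Gamma_i .
\]
By \eqref{eq:Gamma}, $\Gamma_i<0$ whenever $\lambda_i<\lambda_1$. Hence $\chi>0$.
\end{proof}

\end{document}
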